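# Links between the Rockafellar and Dini derivatives through a single sequence of steps

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Correa, Gajardo and Thibault that, for a lower semicontinuous function on a Banach space, the Rockafellar directional derivative does not exceed the upper epi-limit of the lower Dini derivatives. The proof constructs one Cauchy sequence and invokes no variational principle, mean value inequality or result on tangent cones. Treiman's inclusion for closed sets follows at once. We also recover the version with weak Dini derivatives in Asplund spaces, where Fabian's sum rule is needed, and the equality for compactly epi-Lipschitzian functions.

**Keywords** Rockafellar derivative · Dini derivative · Tangent cones · Lower semicontinuous function

**Mathematics Subject Classification (2020)** 49J52 · 26A24

## 1 Introduction

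Among the directional derivatives of nonsmooth analysis, the lower Dini derivative $d^-f$ describes a function at one point, while the derivative $d^\uparrow f$ of Rockafellar [19] describes it uniformly around that point. The basic link between them is the inequality

$$d^\uparrow f(\bar x;\bar v)\le \limsup_{x\to_f\bar x}\ \inf_{v\to\bar v}\ d^-f(x;v),\tag{1}$$

valid for every lower semicontinuous (lsc) function $f$ on a Banach space, at every point $\bar x$ where $f$ is finite and in every direction $\bar v$. It is the main theorem of Correa, Gajardo and Thibault [9, Theorem 2]; see Lassonde [15] for applications. Ioffe [12] had obtained it, with equality, in finite dimensions. Our purpose is to prove (1) directly from the definitions.

The geometric counterpart of (1) says that the Clarke tangent cone of a closed set contains the lower limit of the Bouligand cones. It goes back to Cornet [8] and Penot [17] in finite dimensions, and to Treiman [20] in Banach spaces. Treiman relied on the method of Bishop and Phelps [3]. Penot [18] gave another proof, related to nonlinear semigroups and the ordering principle of Brézis and Browder [6]. Proofs by Ekeland's principle appear in [1, Chap. 4] and [16, Theorem 1.9]. From any of these, one reaches (1) by passing to the epigraph.

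The functional proof in [9] rests on a Dini version of the multidirectional mean value inequality of Clarke and Ledyaev [7] and Aussel et al. [2], which in turn rests on Ekeland's principle. It first treats functions continuous on their domains, and then reduces the general case to the indicator of the epigraph. More recently, Hamamdjiev, Ivanov and Zlateva [11] proved a primal mean value inequality from which (1) can also be deduced. They derive it from a Rolle type result, and the latter from the Bishop–Phelps lemma. They prove that lemma by an iteration, whose convergence comes from a reverse triangle inequality on a cone.

Each of these routes establishes or quotes a general existence principle and then adapts it to the problem. We apply the underlying iteration to the difference quotients themselves. The Dini derivatives provide short steps in directions close to $\bar v$, and we always take a step at least half as long as possible. The steps are defined by strict inequalities, so a step available at the limit point would already have been available near the end of the sequence. Hence the sequence cannot stall. The whole proof is about as long as a proof of one of the above principles alone.

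The iteration itself is not new. Nearly maximal choices are classical, and their combination with persistence of a step near the limit is the mechanism of the "long orbit or empty value" principle of Ivanov and Zlateva [13]. It is used in [11, Lemma 5.2], which is the argument closest to ours. An auxiliary time variable also occurs in [2, 11]. Our contribution is the direct proof, which dispenses with all the intermediate results.

Section 2 fixes the notation. Section 3 proves (1), then its weak version in Asplund spaces and the inclusions between tangent cones. Section 4 treats equality for compactly epi-Lipschitzian functions. The variant for abstract subdifferentials [9, Theorem 4] and the equalities for convex functions and reflexive spaces in [9] are not revisited.

## 2 Preliminaries

In what follows $X$ is a real Banach space, $f:X\to\mathbb R\cup\{+\infty\}$ is lsc, $\bar x\in\operatorname{dom}f$ and $\bar v\in X$. Open and closed balls are written $B(x,\delta)$ and $B[x,\delta]$. We put

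$$B_f(\bar x,\varepsilon):=\{x\in B(\bar x,\varepsilon): |f(x)-f(\bar x)|<\varepsilon\},\qquad W_\eta:=\{x\in B(\bar x,\eta): f(x)<f(\bar x)+\eta\}.$$

By lower semicontinuity at $\bar x$,

$$\text{each set } B_f(\bar x,\varepsilon)\text{ contains } W_\eta \text{ for all small }\eta>0.\tag{2}$$

The upper epi-limit of a function $\varphi(x;v)$ is

$$\limsup_{x\to_f\bar x}\ \inf_{v\to\bar v}\ \varphi(x;v):=\sup_{\delta>0}\ \inf_{\varepsilon>0}\ \sup_{x\in B_f(\bar x,\varepsilon)}\ \inf_{v\in B(\bar v,\delta)}\varphi(x;v).$$

**Definition 1** The lower Dini derivative at $x\in\operatorname{dom}f$ is

$$d^-f(x;v):=\liminf_{t\to0^+,\ v'\to v}t^{-1}[f(x+tv')-f(x)].$$

The weak lower Dini derivative $d_w^-f(x;v)$ is the infimum of $\liminf_k t_k^{-1}[f(x+t_kv_k)-f(x)]$ over all sequences $t_k\to0^+$ and all sequences $v_k$ converging weakly to $v$. The Rockafellar derivative is $d^\uparrow f(\bar x;\bar v):=\sup_{\delta>0}q(\delta)$, where

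$$q(\delta):=\inf_{\varepsilon>0}\ \sup_{\substack{x\in B_f(\bar x,\varepsilon)\\ t\in]0,\varepsilon[}}\ \inf_{v\in B[\bar v,\delta]}t^{-1}[f(x+tv)-f(x)].$$

The function $q$ is nonincreasing, and using open balls would give the same supremum.

**Definition 2** Let $S\subset X$ be closed, and let $\Psi_S$ be its indicator function, equal to $0$ on $S$ and $+\infty$ elsewhere. The Bouligand, weak sequential Bouligand and Clarke tangent cones $T_B(S;x)$, $T_B^w(S;x)$ and $T_C(S;x)$ at $x\in S$ are the sets on which $d^-\Psi_S(x;\cdot)$, $d_w^-\Psi_S(x;\cdot)$ and $d^\uparrow\Psi_S(x;\cdot)$, respectively, vanish.

These three derivatives take only the values $0$ and $+\infty$, and the cones are the usual ones.

## 3 Inequalities for general lower semicontinuous functions

We first show that short steps, available at every point near $\bar x$, add up to a step of any prescribed small length. As a statement, this is essentially a functional form of Treiman's description of the Clarke cone [20]; compare also [11, Theorem 1.1].

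**Lemma 1** *Let $r\in\mathbb R$ and $\delta,\eta>0$. Suppose that for every $y\in W_\eta$ there are arbitrarily small $h>0$ for which some $z\in X$ satisfies*

$$\|z-y-h\bar v\|<h\delta\qquad\text{and}\qquad f(z)<f(y)+hr.\tag{3}$$

*Then $q(\delta)\le r$.*

*Proof* Put $M:=\|\bar v\|+\delta+|r|$ and $\varepsilon:=\eta/(1+M)$. Fix $x\in B_f(\bar x,\varepsilon)$ and $t\in]0,\varepsilon[$, and consider the closed set

$$K:=\{(y,s)\in X\times[0,t]:\ \|y-x-s\bar v\|\le s\delta,\ \ f(y)\le f(x)+sr\}.$$

It suffices to find a point $(y,t)\in K$, for then $v:=(y-x)/t$ lies in $B[\bar v,\delta]$ and $t^{-1}[f(x+tv)-f(x)]\le r$.

Call $h\in]0,t-s[$ a *step* from $(y,s)\in K$ if (3) holds for some $z$. Adding the inequalities then shows that $(z,s+h)\in K$. Every $(y,s)\in K$ has $y\in W_\eta$, because $\varepsilon+sM\le\eta$. Thus there is a step from every point of $K$ with $s<t$.

Start at $(y_0,s_0):=(x,0)$. From $(y_n,s_n)$ choose a step $h_n$ larger than half the supremum of all steps from that point. Let $y_{n+1}$ be a corresponding $z$, and put $s_{n+1}:=s_n+h_n<t$. Since $\sum h_n\le t$ and $\|y_{n+1}-y_n\|\le Mh_n$, the sequence $(y_n,s_n)$ converges to some $(y,s)\in K$.

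If $s<t$, take a step $h$ from $(y,s)$ and a corresponding $z$. The inequalities (3) are strict and $f(y)\le\liminf_n f(y_n)$, so for large $n$ they hold with $y_n$ in place of $y$. Also $h<t-s\le t-s_n$. Hence $h$ is a step from $(y_n,s_n)$ for all large $n$, and $h<2h_n$. This contradicts $h_n\to0$. Therefore $s=t$. ∎

The main result follows.

**Theorem 1** ([9, Theorem 2]) *Let $X$ be a Banach space and $f:X\to\mathbb R\cup\{+\infty\}$ be lsc. For all $\bar x\in\operatorname{dom}f$ and $\bar v\in X$,*

$$d^\uparrow f(\bar x;\bar v)\le \limsup_{x\to_f\bar x}\ \inf_{v\to\bar v}\ d^-f(x;v).$$

*Proof* Let $r$ be any real number greater than the right side, and let $\delta>0$. By (2) there is $\eta>0$ such that each $y\in W_\eta$ admits $v\in B(\bar v,\delta)$ with $d^-f(y;v)<r$. As this ball is open, there are arbitrarily small $h>0$ and vectors $v'\in B(\bar v,\delta)$ with $f(y+hv')<f(y)+hr$. This is (3) for $z=y+hv'$. Lemma 1 gives $q(\delta)\le r$ for every $\delta>0$, that is, $d^\uparrow f(\bar x;\bar v)\le r$. ∎

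The proof of (1) is now complete; what follows consists of complements.

For the weak derivative we need, as does [9], the sum rule of Fabian [10] (see also [16, Theorem 2.33]). Recall that a Banach space is Asplund if its separable subspaces have separable duals. We use the following special case.

> *Let $E$ be a closed subset of an Asplund space $Z$. Let $p:Z\to\mathbb R$ be convex and Lipschitz, and suppose it attains its minimum over $E$ at $a\in E$. For every $\gamma>0$ there are $a_1\in E\cap B(a,\gamma)$, $a_2\in B(a,\gamma)$, a Fréchet normal $\xi_1$ to $E$ at $a_1$, and $\xi_2\in\partial p(a_2)$, such that $\|\xi_1+\xi_2\|<\gamma$.*

Here $\partial p$ is the convex subdifferential. A Fréchet normal is a functional $\xi_1\in Z^*$ with $\langle\xi_1,b-a_1\rangle\le o(\|b-a_1\|)$ as $b\to a_1$ in $E$.

**Theorem 2** ([9, Theorem 3]) *Let $X$ be an Asplund space and $f:X\to\mathbb R\cup\{+\infty\}$ be lsc. For all $\bar x\in\operatorname{dom}f$ and $\bar v\in X$,*

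$$d^\uparrow f(\bar x;\bar v)\le \limsup_{x\to_f\bar x}\ \inf_{v\to\bar v}\ d_w^-f(x;v).$$

*Proof* Let $r$ be a real number greater than the right side, and let $\delta>0$. By (2) there is $\eta>0$ such that each $y\in W_\eta$ admits $v\in B(\bar v,\delta)$ with $d_w^-f(y;v)<r$. We show that the hypothesis of Lemma 1 holds with $(r+2\delta,2\delta)$ in place of $(r,\delta)$. Then $q(2\delta)\le r+2\delta$, and the theorem follows on letting $\delta\to0^+$.

Suppose that this hypothesis fails at some $y\in W_\eta$, for all $h\in]0,\tau]$, where $\tau>0$. Give the Asplund space $Z:=X\times\mathbb R$ the maximum norm. Put $E:=\operatorname{epi}f$, $a:=(y,f(y))$ and $u:=(\bar v,r)$. Then $E$ misses $B(a+hu,2h\delta)$ for every $h\in]0,\tau]$. Hence the convex $1$-Lipschitz function

$$p(b):=\min_{0\le h\le\tau}\big(\|b-a-hu\|-2h\delta\big)$$

is nonnegative on $E$ and vanishes at $a$. Take $a_1=(y_1,\rho_1)$, $a_2$, $\xi_1$, $\xi_2$ from the sum rule.

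For small $\gamma$ we have $y_1\in W_\eta$, since $\|y_1-y\|<\gamma$ and $f(y_1)\le\rho_1<f(y)+\gamma$. So there are $v\in B(\bar v,\delta)$, $t_k\to0^+$ and $v_k\to v$ weakly with $a_1+t_k(v_k,r)\in E$. The sequence $(v_k)$ is bounded, and therefore $w:=(v,r)$ satisfies $\langle\xi_1,w\rangle\le0$.

On the other hand, $\|w-u\|<\delta$ gives $p(a+\tau w)\le-\tau\delta$. Since $\|\xi_2\|\le1$ and $p(a_2)\ge-\gamma$,

$$\tau\langle\xi_2,w\rangle\le p(a+\tau w)-p(a_2)+\|a_2-a\|\le-\tau\delta+2\gamma.$$

Thus

$$-\gamma(\|u\|+\delta)\le\langle\xi_1+\xi_2,w\rangle\le-\delta+2\gamma/\tau,$$

which is false for small $\gamma$. ∎

Indicator functions now give the inclusions between tangent cones. The first is Treiman's [20]. The second is due to Borwein and Strójwas [5] in reflexive spaces and to Jourani [14] in Asplund spaces.

**Corollary 1** *Let $S$ be a closed subset of a Banach space $X$ and $\bar x\in S$. Then*

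$$\liminf_{x\to\bar x,\ x\in S}T_B(S;x)\subset T_C(S;\bar x).$$

*If $X$ is Asplund, the same holds with $T_B^w$ in place of $T_B$.*

*Proof* If $\bar v$ belongs to the lower limit, then for every $\delta>0$ the ball $B(\bar v,\delta)$ meets $T_B(S;x)$ for all $x\in S$ near $\bar x$. The right side of (1) for $f=\Psi_S$ is then $0$, so $\bar v\in T_C(S;\bar x)$. For $T_B^w$, use Theorem 2. ∎

## 4 A special class of functions

The reverse of (1) is a matter of compactness. The function $f$ is *compactly epi-Lipschitzian* at $\bar x$ if there are a compact set $Q\subset X$, $\beta\in\mathbb R$ and $\gamma>0$ such that, for all $y\in W_\gamma$, $s\in]0,\gamma[$ and $b\in B(0,\gamma)$,

$$f(y+sb+sz)<f(y)+s\beta\quad\text{for some } z\in Q.\tag{4}$$

By (2), this is equivalent to the definition used in [9]. In finite dimensions every lsc function has this property: take $Q=B[0,1]$, $\beta=\gamma=1$ and $z=-b$.

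The next proof condenses the argument of [9, Sect. 4], whose geometric origin is [4], and avoids the auxiliary derivative introduced in [9].

**Theorem 3** ([9, Theorem 6]) *Let $f$ be a lsc function on a Banach space $X$ that is compactly epi-Lipschitzian at $\bar x\in\operatorname{dom}f$. Then equality holds in (1) for every $\bar v\in X$.*

*Proof* Take a real $r>d^\uparrow f(\bar x;\bar v)$, a number $\delta>0$, and $\lambda\in]0,1[$ so small that $\lambda Q\subset B(0,\delta)$. There is $\varepsilon\in]0,\gamma[$ such that, for $x\in B_f(\bar x,\varepsilon)$ and $t\in]0,\varepsilon[$, some $v_t\in B(\bar v,\lambda\gamma)$ satisfies $f(x+tv_t)<f(x)+tr$.

Fix such an $x$. For small $t$ the point $y:=x+tv_t$ lies in $W_\gamma$. Applying (4) with $s:=\lambda t$ and $b:=(\bar v-v_t)/\lambda$, we obtain $z_t\in Q$ with

$$f\big(x+t(\bar v+\lambda z_t)\big)<f(x)+t(r+\lambda\beta).$$

A cluster point $z\in Q$ of $z_t$ as $t\to0^+$ satisfies $d^-f(x;\bar v+\lambda z)\le r+\lambda\beta$. Consequently

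$$\inf_{\varepsilon>0}\ \sup_{x\in B_f(\bar x,\varepsilon)}\ \inf_{v\in B(\bar v,\delta)}d^-f(x;v)\le r+\lambda\beta.$$

Letting $\lambda\to0^+$ and taking the supremum over $\delta$ shows that the right side of (1) is at most $r$. Together with Theorem 1, this gives the equality. ∎
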